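# Quickest Spectrum Sensing from the Eigenvalues of a Running Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a primary user can be detected when an eigenvalue-based test statistic is updated with every sample, without blocks or forgetting, and the detector sees only this statistic. The model has one phase shift keying (PSK) signal in white Gaussian noise, a fixed number $K\ge2$ of receivers and a fixed signal-to-noise ratio (SNR) $\alpha$. We minimize the worst-case conditional mean delay (Pollak's criterion) subject to a mean time to false alarm of at least $\gamma$, and let $\gamma\to\infty$. For the maximum-minimum eigenvalue (MME) statistic, the minimal delay has order $\log\gamma$ if $K=2$, but order $(\log\gamma)^2$ if $K\ge3$. We find both leading constants. This is the critical case of a classification of all smooth statistics with a positive derivative in the largest eigenvalue. Their minimal delay is $\gamma^{1/4+o(1)}$, of order $(\log\gamma)^2$, or of order $\log\gamma$, according to how many eigenvalues they use. The cause is a blind spot created by the eigenvectors of the accumulated noise.

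## I. Introduction

A secondary user may occupy a licensed band only while the primary user (PU) is silent, so it has to notice the return of the PU with little delay. Test statistics built from the eigenvalues of the sample covariance matrix are popular for this task, because several of them need no knowledge of the noise power. A standard example is the MME statistic, the ratio of the largest to the smallest eigenvalue [2].

Arts, Bollig and Mathar [1] combined this statistic with quickest detection; see also [3]. For two receivers, they cut the samples into blocks and pass the MME statistic of each block to a cumulative sum (CUSUM) algorithm. They observe a loss at low SNR, attribute it to the block structure, and suggest updating the covariance matrix with every sample instead. The values of the statistic then become dependent, and their bounds no longer apply.

Later work analyzes particular detectors for such dependent sequences. Threshold rules for the extreme eigenvalues of a sliding window are studied in [4], [5]. High-dimensional limits for the spiked eigenvalues of a growing sample are derived in [6]. Closest to our setting, Bao, Cheong, Li and Qiu [7] monitor one-step differences of linear spectral statistics of a growing high-dimensional Fisher matrix, and find the order of the delay of their procedure. We use one-step differences as well. Their statistics involve all eigenvalues, whereas the effect found here comes from ignoring some of them.

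It does not seem to have been asked how well the *best* detector can do when it is given the whole trajectory of the running MME statistic. We answer this in the signal model of [1], for a covariance matrix that retains all past samples. Let $D(\gamma)$ be the minimal delay under Pollak's criterion [8]. For fixed $\alpha$ and $K=2$, the case treated in [1], it grows like $\log\gamma$. For fixed $\alpha$ and $K\ge3$, we prove

$$
D(\gamma)\sim\frac{3\sqrt2}{8}\arccos\Big(-\frac13\Big)\,\frac{(K-1)(K-2)}{(K\alpha)^2}\,(\log\gamma)^2 .\tag{1}
$$

Block-wise CUSUM has delay $O(\log\gamma)$. With three or more receivers, keeping all samples in the matrix therefore loses an unbounded factor, however the MME trajectory is processed.

The reason is geometric. After $\nu$ noise samples the eigenvalues are about $\sqrt\nu$ apart, so the eigenvectors hardly move during the next $o(\sqrt\nu)$ samples. A statistic that uses $r$ eigenvalues then listens in $r$ fixed random directions. If $r<K$, the PU may be almost orthogonal to all of them. The information per sample is below $z$ with probability of order $z^{r/2}$, and its reciprocal has a finite mean exactly when $r\ge3$. The MME statistic is the borderline case $r=2$.

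The paper is organized as follows. Section II fixes the model. Section III describes the increments of the statistic under both hypotheses. We apply these results in Section IV to bound the delay of every detector from below. Section V constructs matching detectors, which need only an upper bound on the SNR, and ends with the full classification. Section VI evaluates the constants and compares with block processing. Section VII concludes.

## II. System Model

Fix $K\ge2$ and $\alpha>0$. The PU starts to transmit after $\nu\ge0$ samples, so that

$$
\mathbf y(t)=\begin{cases}\mathbf w(t), & t\le\nu\quad(\mathcal H_0),\\ \sqrt\alpha\,s_t\mathbf 1_K+\mathbf w(t), & t>\nu\quad(\mathcal H_1).\end{cases}
$$

The noise vectors are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$, and the PSK symbols $s_t$ have modulus one and are independent of the noise. We write $\mathrm P_\nu$ for this law and $\mathrm P_\infty$ for noise only. Put $\rho=K\alpha$ and $\mathbf e=\mathbf 1_K/\sqrt K$.

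The running covariance matrix is

$$
\mathbf R(t)=\sum_{j=1}^t\mathbf y(j)\mathbf y(j)^H .
$$

Multiplying $\mathbf y(j)$ by $s_j^*$ changes neither $\mathbf R$ nor the law of the noise, so, as in [1], we may take $s_j=1$. For $t\ge K$, let $\lambda_1(t)>\dots>\lambda_K(t)>0$ be the eigenvalues of $\mathbf R(t)$. Let $\mathbf v_i(t)$ be unit eigenvectors, and let $g(t)=\min_i(\lambda_i(t)-\lambda_{i+1}(t))$ be the smallest gap.

We consider test statistics

$$
T(t)=F(\boldsymbol\lambda(t)/t),\qquad F\in C^2\big((0,\infty)^K\big),\qquad \partial F/\partial\lambda_1>0 .\tag{2}
$$

Let $a_i=\partial_iF(\mathbf 1_K)$, $S=\{i:a_i\ne0\}$ and $r=|S|$. Thus $r$ counts the eigenvalues that the statistic uses to first order. For the MME statistic, $F=\lambda_1/\lambda_K$ and $r=2$.

A *detector* is a stopping time $\tau\ge1$ of the sequence $T(t)$, $t\ge K$, possibly with independent randomization. Its mean time to false alarm and its delay are

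$$
\tau_{\rm fa}=\mathrm E_\infty\tau,\qquad \tau_{\rm d}=\sup_\nu\mathrm E_\nu[\tau-\nu\mid\tau>\nu],
$$

where the supremum is over all $\nu$ with $\mathrm P_\infty(\tau>\nu)>0$. The minimal delay is

$$
D(\gamma)=\inf\{\tau_{\rm d}:\tau_{\rm fa}\ge\gamma\}.\tag{3}
$$

For the analysis, let $\mathcal F_t$ be generated by the randomization and all samples up to time $t$. Define

$$
\theta_i(t)=\rho\,|\mathbf v_i(t)^H\mathbf e|^2,\qquad x_i(t)=|\mathbf v_i(t-1)^H\mathbf y(t)|^2,
$$

and let $\theta(t)=(\theta_i(t))_{i\in S}$ be the vector of *overlaps*. The observable increment and its linearization are

$$
Z(t)=t\,\big(T(t)-T(t-1)\big)+\sum_ia_i,\qquad U(t)=\sum_ia_ix_i(t).
$$

For $\theta\in[0,\rho]^S$, let $f_\theta$ be the density of $\sum_{i\in S}a_i|\sqrt{\theta_i}+w_i|^2$, with independent $w_i\sim\mathcal{CN}(0,1)$. Write $\langle G\rangle_\theta=\int Gf_\theta$. Given $\mathcal F_{t-1}$, the $x_i(t)$ are independent, and $U(t)$ has density $f_0$ under $\mathcal H_0$ and $f_{\theta(t-1)}$ under $\mathcal H_1$.

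Unitary invariance has two consequences under $\mathrm P_\infty$. First, $\theta(t)$ is independent of the eigenvalue history up to time $t$, and it is distributed as

$$
\Theta=(\rho p_i)_{i\in S},\qquad (p_1,\dots,p_K)\text{ uniform on the probability simplex}.
$$

Second, $\boldsymbol\lambda(t)$ is the spectrum of $\operatorname{diag}\boldsymbol\lambda(t-1)+\big(\sqrt{x_i(t)x_j(t)}\big)_{ij}$, and $x(t)$ is independent of $\mathcal F_{t-1}$. Hence the eigenvalues form a Markov chain with respect to $(\mathcal F_t)$.

Throughout, $c$ and $C$ are positive constants that may depend on $K,\alpha,F$ and on the fixed design parameters introduced later.

## III. Increment Distributions for $\mathcal H_0$ & $\mathcal H_1$

### A. Wishart estimates

The entries of $\mathbf y\mathbf y^H$ are subexponential. Let $\mathbf W$ be a centered sum of $n$ such matrices, taken under either hypothesis or across the change. Bernstein's inequality, applied entrywise, gives

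$$
\mathrm P(\|\mathbf W\|>u\sqrt n)\le C\exp\big(-c\min\{u^2,u\sqrt n\}\big).\tag{4}
$$

Under $\mathrm P_\infty$, the unordered eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{t-K}e^{-\lambda_i}$ [11]. Put $k=t-K+1$ and $\xi_i=(\lambda_i-k)/\sqrt k$. The density of $\xi$ is proportional to $\prod_{i<j}(\xi_i-\xi_j)^2$ times a product of standardized Gamma densities. These are log-concave with unit variance, hence at most $Ce^{-c|\xi_i|}$. The normalizing integral is positive and converges to its Gaussian counterpart. Integrating over $|\xi_i-\xi_j|\le Cu$ therefore yields

$$
\mathrm P_\infty\big(g(t)\le u\sqrt t\big)\le Cu^3\qquad(t\ge K,\ u>0).\tag{5}
$$

### B. A single update

Condition on $\mathcal F_{t-1}$, and write $\lambda_i=\lambda_i(t-1)$ and $g=g(t-1)$. Suppose that $B\ge1$ and $\zeta$ satisfy

$$
g\ge8KB,\qquad \max_i|\lambda_i/t-1|\le\zeta,\qquad B/t\le\zeta\le1/2.\tag{6}
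$$

Put $\delta=B^2/g+B\zeta$.

For $x(t)=x\in(0,B)^K$, the new eigenvalues are $\lambda_i+\Delta_i$ with $0<\Delta_i\le KB$. The secular equation for a rank-one update [12] reads

$$
\Delta_i\Big(1-\sum_{j\ne i}\frac{x_j}{\lambda_i+\Delta_i-\lambda_j}\Big)=x_i .
$$

All denominators have modulus at least $g/2$. This equation and its implicit derivative give

$$
\Delta_i=x_i+O(B^2/g),\qquad \partial\Delta_i/\partial x_1=\mathbb 1_{\{i=1\}}+O(B/g).
$$

The $i$-th argument of $F$ changes by $(\Delta_i-\lambda_i/(t-1))/t$. Here $\lambda_i/(t-1)=1+O(\zeta)$, and $\partial_iF=a_i+O(\zeta)$ along the step. It follows that

$$
|Z(t)-U(t)|\le C\delta,\qquad|\partial Z(t)/\partial x_1-a_1|\le C\delta\qquad\text{on }(0,B)^K.\tag{7}
$$

An arbitrary detector could exploit the fine structure of $Z(t)$, so we also compare densities. The density of $|\sqrt b+w|^2$ is $e^{-x}q_b(x)$, where

$$
q_b(x)=e^{-b}\sum_{j\ge0}\frac{(bx)^j}{(j!)^2}.\tag{8}
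$$

This is a Poisson mixture of Gamma densities. In particular, the density $p$ of $x_1$ satisfies $p\le1$ and $|p'|\le(1+\rho)p$.

Fix $x_2,\dots,x_K\in(0,B)$ and define $\tilde x$ by $Z(t)=a_1\tilde x+\sum_{i\ge2}a_ix_i$. By (7), the map $x_1\mapsto\tilde x$ moves points by $O(\delta)$ and has derivative $1+O(\delta)$. For small $\delta$, the image of $p\mathbb 1_{(0,B)}$ thus has density at least $(1-C\delta)p$ on $[C\delta,B-1]$. Integrating out $x_2,\dots,x_K$, we obtain a function $f^-$ with

$$
\begin{gathered}
\mathrm P\big(Z(t)\in dz,\ x(t)\in(0,B)^K\mid\mathcal F_{t-1}\big)\ge f^-(z)\,dz,\\
0\le f^-\le f_\theta,\qquad\int f^-\ge1-C(\delta+e^{-B/2}).
\end{gathered}\tag{9}
$$

Here $\theta=0$ under $\mathcal H_0$ and $\theta=\theta(t-1)$ under $\mathcal H_1$.

### C. Persistence of the overlaps under $\mathcal H_1$

Let $\nu\ge K$, $g=g(\nu)$ and $\theta=\theta(\nu)$. Let $n,u\ge1$ satisfy $n\rho+u\sqrt n\le g/4$. Under $\mathrm P_\nu$, write

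$$
\mathbf R(\nu+j)=\mathbf R(\nu)+j\mathbf I+\mathbf A_j,\qquad\mathbf A_j=j\rho\,\mathbf e\mathbf e^H+\mathbf W_j .
$$

By (4), we have $\max_{j\le n}\|\mathbf W_j\|\le u\sqrt n$ with conditional probability at least $1-Cne^{-cu}$. On this event, $\|\mathbf A_j\|\le g/4$.

The vector $\mathbf v=\mathbf v_i(\nu)$ is an approximate eigenvector of $\mathbf R(\nu)+\mathbf A_j$, with residual $\|\mathbf A_j\mathbf v\|\le n\sqrt{\rho\theta_i}+u\sqrt n$. By Weyl's inequality, all eigenvalues of this matrix except the $i$-th are at least $g/2$ away from $\lambda_i(\nu)$. The component of $\mathbf v$ orthogonal to $\mathbf v_i(\nu+j)$ therefore has norm at most $2\|\mathbf A_j\mathbf v\|/g$, as in [13]. Thus

$$
\big|\sqrt{\theta_i(\nu+j)}-\sqrt{\theta_i}\big|\le C\big(n\sqrt{\theta_i}+u\sqrt n\big)/g .
$$

Using $n\le Cg$ and $2u\sqrt{n\theta_i}\le u^2+n\theta_i$, we conclude that on the same event

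$$
g(\nu+j)\ge g/2,\qquad|\theta(\nu+j)-\theta|\le C\,\frac{n|\theta|+u^2}{g}\qquad(0\le j\le n).\tag{10}
$$

The factor $|\theta|$ is essential: a signal in the blind spot is also slow to turn the eigenvectors towards itself.

### D. Information in one increment

Let $\ell_\theta=f_\theta/f_0$, set to zero outside the support of $f_0$. Let $I(\theta)=\langle\log\ell_\theta\rangle_\theta$ be the Kullback–Leibler information. For independent standard exponential $x_i$ and $U=\sum a_ix_i$, we have

$$
\ell_\theta(U)=\mathrm E\Big[\prod_{i\in S}q_{\theta_i}(x_i)\,\Big|\,U\Big].
$$

Define the scores $\psi_i(U)=\mathrm E[x_i-1\mid U]$, $i\in S$, and the Fisher matrix $\mathbf J=\langle\psi\psi^T\rangle_0$.

For $0\le b\le\rho$, the series (8) gives $q_b\ge e^{-\rho}$. It also shows that $q_b$ and its first two $b$-derivatives are bounded by $C(1+x)^2e^{2\sqrt{\rho x}}$, which has all moments. By Taylor's theorem and the conditional Jensen inequality, in every $L^k(f_0)$ with $k<\infty$,

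$$
\|\ell_\theta-\ell_{\theta'}\|_k\le C_k|\theta-\theta'|,\qquad\|\ell_\theta-1-\theta^T\psi\|_k\le C_k|\theta|^2.\tag{11}
$$

Moreover, $\ell_\theta\ge e^{-K\rho}$ on the support. In this range, $|\log\ell|\le C|\ell-1|$ and $\ell\log\ell-\ell+1=\frac12(\ell-1)^2+O(|\ell-1|^3)$. Hence

$$
\begin{gathered}
I(\theta)=\tfrac12\theta^T\mathbf J\theta+O(|\theta|^3),\qquad\langle(\log\ell_\theta)^2\rangle_\theta\le C|\theta|^2,\\
|I(\theta)-I(\theta')|\le C|\theta-\theta'|(|\theta|+|\theta'|),\qquad H^2(f_\theta,f_{\theta'})\le C|\theta-\theta'|^2 .
\end{gathered}\tag{12}
$$

Here $H^2(f,f')=1-\int\sqrt{ff'}$ is the squared Hellinger distance. It is related to total variation by $H^2\le\mathrm{TV}\le\sqrt2H$.

The variance of $f_\theta$ is $\sum a_i^2(1+2\theta_i)$, so $I(\theta)>0$ for $\theta\ne0$. Since $\mathrm E(x_i-1)^3=2$, we also have

$$
\big\langle\theta^T\psi\cdot(U-\mathrm EU)^2\big\rangle_0=2\sum_{i\in S} a_i^2\theta_i .
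$$

By the Cauchy–Schwarz inequality, $\theta^T\mathbf J\theta\ge c|\theta|^2$ for $\theta\ge0$. Together with (12) and compactness, this gives

$$
c|\theta|^2\le I(\theta)\le C|\theta|^2\qquad\text{on }[0,\rho]^S.\tag{13}
$$

Let $\pi(z)=\mathrm P(I(\Theta)\le z)$. If $r=K$, the coordinates of $\Theta$ sum to $\rho$, so $I(\Theta)$ is bounded away from zero. If $r<K$, then $\Theta$ has density

$$
\frac{(K-1)!}{(K-1-r)!\,\rho^r}\Big(1-\sum_{i\in S}\theta_i/\rho\Big)^{K-1-r}
$$

on $\{\theta\ge0,\ \sum\theta_i\le\rho\}$. Rescaling $\theta$ by $\sqrt z$ and using (12) and (13), we find for $r<K$ and $z\to0$ that

$$
\pi(z)\sim\kappa z^{r/2},\qquad\kappa=\frac{(K-1)!}{(K-1-r)!\,\rho^r}\operatorname{vol}\{\theta\ge0:\theta^T\mathbf J\theta\le2\}.\tag{14}
$$

In particular, $\mathrm E[1/I(\Theta)]$ is finite exactly when $r=K$ or $r\ge3$.

## IV. Application: Lower Bound on the Delay

We follow the change-of-measure approach of Lai [10], which has to be made uniform over nearly vanishing overlaps. Fix $\varepsilon\in(0,1/4)$, put $L=\log\gamma$, and let $1\le n\le\gamma^{1/2-\varepsilon}$. All $o(1)$ terms in this section are uniform in $n$ and in the histories considered.

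### A. A fixed history

Condition on $\mathcal F_\nu$ and put $\theta=\theta(\nu)$. Suppose that

$$
\nu\ge\gamma/L,\qquad g(\nu)\ge\sqrt\gamma/L,\qquad\|\mathbf R(\nu)-\nu\mathbf I\|\le\sqrt\nu\log\nu,\tag{15}
$$

and that

$$
nI(\theta)\le(1-2\varepsilon)\log(\gamma/n).\tag{16}
$$

Write $Z_j=Z(\nu+j)$ and $\mathbf Z=(Z_1,\dots,Z_n)$. Let $Q$ be the law of $n$ independent samples from $f_\theta$.

Take $B=L^2$, and call an update *bounded* if its vector $x$ lies in $(0,B)^K$. Up to $n$ bounded updates move each eigenvalue by at most $nKB$. As long as all updates since $\nu$ have been bounded, (6) therefore holds for the next one, with $\zeta=L^2/\sqrt\gamma$ and a gap of at least $\sqrt\gamma/(2L)$. The missing mass in (9) is then at most

$$
\delta_1=CL^5/\sqrt\gamma=o(1/n).
$$

*Under $\mathcal H_1$.* By (13) and (16), $n|\theta|^2\le CL$. Apply (10) with $u=L^2$. With probability $1-o(1)$, all $n$ updates are bounded and

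$$
|\theta(\nu+j)-\theta|^2\le C(nL+L^8)L^2/\gamma=o(1/n)\qquad(j\le n).
$$

If these conditions hold up to time $\nu+j-1$, then by (9) and (12) the law of $Z_j$ given $\mathcal F_{\nu+j-1}$ has squared Hellinger distance $o(1/n)$ from $f_\theta$.

After the first failure of the conditions, replace the remaining $Z_j$ by independent samples from $f_\theta$. The modified sequence satisfies the conditional Hellinger bound at every step. By convexity of $H^2$, it also does so given only its own past. Integrating out the coordinates from last to first shows that its law has affinity $1-H^2\ge(1-o(1/n))^n$ with $Q$. Consequently,

$$
\sup_A|\mathrm P_\nu(\mathbf Z\in A\mid\mathcal F_\nu)-Q(A)|=o(1).\tag{17}
$$

*Under $\mathcal H_0$.* An additive error as in (17) would exceed the relevant false alarm probabilities, so we first weight by the likelihood ratio. Hölder's inequality and (11) give

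$$
\int(f_0-f^-)\,\ell_\theta\le C\delta_1^{1-\varepsilon}=:\delta_2=o(1/n).
$$

For measurable $\chi:\mathbb R^n\to[0,1]$, let $\chi_j$ be its integral against $f_\theta$ in each of the last $n-j$ coordinates. Put

$$
V_j=\mathrm E_\infty\Big[\chi(\mathbf Z)\prod_{k>j}\ell_\theta(Z_k)\,\Big|\,\mathcal F_{\nu+j}\Big]\ge0 .
$$

We claim that $V_j\ge\chi_j(Z_1,\dots,Z_j)-(n-j)\delta_2$ whenever the first $j$ updates are bounded. This is clear for $j=n$. Assume it for $j$, and let

$$
G(z)=\big[\chi_j(Z_1,\dots,Z_{j-1},z)-(n-j)\delta_2\big]^+ .
$$

If the first $j-1$ updates are bounded, (9) gives

$$
V_{j-1}\ge\int G\,\ell_\theta f^-\ge\int Gf_\theta-\delta_2\ge\chi_{j-1}-(n-j+1)\delta_2 .
$$

This proves the claim, and hence $V_0\ge\int\chi\,dQ-o(1)$.

Under $Q$, the sum $\sum_j\log\ell_\theta(Z_j)$ has mean bounded by (16) and variance at most $CL$. By Chebyshev's inequality, the set $\{\prod_j\ell_\theta(Z_j)\le(\gamma/n)^{1-\varepsilon}\}$ has $Q$-probability $1-o(1)$. Take $\chi$ to be the indicator of its intersection with a measurable set $A$. Together with (17), this yields

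$$
\mathrm P_\nu(\mathbf Z\in A\mid\mathcal F_\nu)\le(\gamma/n)^{1-\varepsilon}\,\mathrm P_\infty(\mathbf Z\in A\mid\mathcal F_\nu)+o(1),\tag{18}
$$

uniformly in $A$.

### B. Averaging over the change time

Let $\tau$ be any detector with $\Gamma=\mathrm E_\infty\tau\ge\gamma$. We may assume $\Gamma<\infty$, because truncating $\tau$ at a large deterministic time does not increase $\tau_{\rm d}$.

Put $\beta_\nu=\mathrm P_\infty(\nu<\tau\le\nu+n\mid\mathcal F_\nu)$. Then $\sum_\nu\mathrm E_\infty\beta_\nu\le n$, so

$$
\sum_\nu\mathrm P_\infty(\beta_\nu>nL/\gamma)\le\gamma/L .
$$

By (5),

$$
\sum_{\nu\ge K}\mathrm P_\infty\big(g(\nu)<\sqrt\gamma/L\big)\le\sum_{\nu\ge1}\min\Big\{1,\frac{C\gamma^{3/2}}{L^3\nu^{3/2}}\Big\}\le C\gamma/L^2 .
$$

By (4), the failure probabilities of the last condition in (15) are summable. Let $\mathcal A_\nu$ be the event that $\tau>\nu$, that $\beta_\nu\le nL/\gamma$, and that (15) holds. Since $\sum_\nu\mathrm P_\infty(\tau>\nu)=\Gamma$, we have

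$$
\sum_\nu\mathrm P_\infty(\mathcal A_\nu)\ge\Gamma-C\gamma/L=(1-o(1))\Gamma .
$$

By the Markov property in Section II, $\mathcal A_\nu$ depends only on the randomization and the eigenvalue history. It is therefore independent of $\theta(\nu)$.

Given $\mathcal F_\nu$, the event $\{\tau\le\nu+n\}$ is determined by $\mathbf Z$. On $\mathcal A_\nu$, whenever (16) holds, (18) bounds its conditional $\mathrm P_\nu$-probability by $L(n/\gamma)^\varepsilon+o(1)=o(1)$. Hence

$$
\sum_\nu\mathrm P_\nu(\tau>\nu+n)\ge(1-o(1))\,\Gamma\,\pi\Big(\frac{(1-2\varepsilon)\log(\gamma/n)}n\Big).
$$

Now sum over $n$ and use $\sum_\nu\mathrm E_\nu(\tau-\nu)^+\le\tau_{\rm d}\Gamma$. We arrive at

$$
D(\gamma)\ge(1-o(1))\sum_{1\le n\le\gamma^{1/2-\varepsilon}}\pi\Big(\frac{(1-2\varepsilon)\log(\gamma/n)}n\Big).\tag{19}
$$

There are three cases.

- **$r=K$ or $r\ge3$.** For large $\gamma$, the terms with $n\le L^2$ sum to at least $\mathrm E\min\{(1-3\varepsilon)L/I(\Theta),L^2\}-1$. This is $(1-3\varepsilon-o(1))\,\mathrm E[1/I(\Theta)]\,L$.
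- **$r=2<K$.** By (14), the terms with $n\ge L^2$ sum to
$$
(1-2\varepsilon+o(1))\,\kappa\int_{2\log L}^{(1/2-\varepsilon)L}(L-v)\,dv=\big(\tfrac38-O(\varepsilon)+o(1)\big)\kappa L^2 .
$$
- **$r=1$.** Each term is at least $c/\sqrt n$, so the sum is at least $c\gamma^{1/4-\varepsilon/2}$.

## V. Application: Quickest Detection

### A. The detector

Again fix $\varepsilon\in(0,1/4)$. We first replace the log-likelihood ratios by bounded Lipschitz functions. For each nonzero $\eta\in[0,\rho]^S$, we construct $\varphi_\eta:\mathbb R\to\mathbb R$ with

$$
\langle e^{\varphi_\eta}\rangle_0=1,\qquad\langle\varphi_\eta\rangle_\eta\ge(1-\varepsilon/2)I(\eta),\qquad\|\varphi_\eta\|_\infty+\operatorname{Lip}\varphi_\eta\le C|\eta|.\tag{20}
$$

Choose a bounded Lipschitz $\tilde\psi$ with $\langle\tilde\psi\rangle_0=0$ that is close to $\psi$ in $L^2(f_0)$. For small $\eta$, put $\varphi_\eta=\log(1+\eta^T\tilde\psi)$. By (11),

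$$
\langle\varphi_\eta\rangle_\eta=\tfrac12\eta^T\mathbf J\eta-\tfrac12\|\eta^T(\psi-\tilde\psi)\|_2^2+O(|\eta|^3),
$$

so (20) holds for $|\eta|$ below some $\eta_0>0$. For $|\eta|\ge\eta_0$ we use the Donsker–Varadhan formula: $I(\eta)$ is the supremum of $\langle\varphi\rangle_\eta$ over bounded Lipschitz $\varphi$ with $\langle e^\varphi\rangle_0=1$. By continuity and compactness, finitely many such functions cover this range.

Next choose a small $\omega\in(0,1/2)$ and a grid $\mathcal N$ of nonzero points, such that every $\theta\ne0$ has some $\eta\in\mathcal N$ with $|\eta-\theta|\le\omega|\theta|$. A bounded number of points in each dyadic shell suffices, so $\sum_{\eta\in\mathcal N}|\eta|^{2\varepsilon}<\infty$. If $\omega$ is small enough, (11)–(13) and (20) give

$$
\langle\varphi_\eta\rangle_{\theta'}\ge(1-\varepsilon)I(\theta)\qquad\text{whenever }|\eta-\theta|,\ |\theta'-\theta|\le\omega|\theta|.\tag{21}
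$$

Let $t_0$ be a large constant. The detector $\tau$ stops at the first alarm of any of the following tests.

*Increment tests.* For $\eta\in\mathcal N$, put $d=\lceil|\eta|^{-2}\rceil$. Start a test at each time $s=kd\ge t_0$ with an integer $k\ge d$. It raises an alarm at time $s+n$, for $1\le n\le d\log^2s$, if

$$
\sum_{t=s+1}^{s+n}\varphi_\eta(Z(t))\ge h:=\log k+\varepsilon\log s.\tag{22}
$$

*Level test.* Raise an alarm at time $t\ge t_0$ if

$$
T(t)-F(\mathbf 1_K)>(\log t)^{3/4}/\sqrt t.\tag{23}
$$

Repeated one-sided tests go back to Lorden [9], and lowering the threshold on longer scales is familiar from multiscale testing [14]. The construction can be carried out on any larger cube $[0,K\alpha_{\max}]^S$, so it needs only an upper bound on the SNR.

### B. False alarms

Let $\mathcal E$ be the event that, for all $t\ge t_0$,

$$
g(t)\ge t^{0.3},\qquad\|\mathbf R(t)-t\mathbf I\|\le\sqrt t\,(\log t)^{2/3},\qquad\|\mathbf y(t)\|^2<\log^2t .
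$$

Under $\mathrm P_\infty$, the last two conditions have summable failure probabilities. For the first, we use a subsequence argument in the manner of [15]. By (5), $\mathrm P_\infty(g(j^2)<3j^{0.6})\le Cj^{-1.2}$. By (4), except with summable probability,

$$
\|\mathbf R(t)-\mathbf R(j^2)-(t-j^2)\mathbf I\|\le j^{0.55}\qquad\text{for all }j^2\le t<(j+1)^2 .
$$

Outside these exceptions, $g(t)\ge3j^{0.6}-2j^{0.55}\ge t^{0.3}$ for large $j$. Thus $\mathrm P_\infty(\mathcal E)\to1$ as $t_0\to\infty$.

For large $t_0$, the level test never fires on $\mathcal E$. Also, (7) gives $|Z(t)-U(t)|\le Ct^{-0.3}\log^4t$ there for $t>t_0$. Since $d\le\sqrt s$, we have $|\eta|d\le Cs^{1/4}$. Replacing $Z$ by $U$ therefore changes any sum in (22) by at most

$$
C|\eta|\,d\log^2s\cdot s^{-0.3}\log^4s\le Cs^{-0.05}\log^6s\le1 .
$$

The process $\exp\sum_t\varphi_\eta(U(t))$ is a nonnegative $\mathrm P_\infty$-martingale with mean one. Its maximal inequality and a union bound give

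$$
\mathrm P_\infty(\tau<\infty)\le\mathrm P_\infty(\mathcal E^c)+e\sum_{\eta\in\mathcal N}\ \sum_{k:\,kd\ge t_0}k^{-1-\varepsilon}d^{-\varepsilon}.
$$

The double sum is the tail of a convergent series. We can thus fix $t_0$ so that

$$
\mathrm P_\infty(\tau<\infty)\le\varepsilon.\tag{24}
$$

### C. Delay for a given change time

In this subsection $\nu\to\infty$ and $L=\log\nu$. Put $n_1=\lceil\sqrt\nu\,L^{5/6}\rceil$.

*The level test.* For $t>\nu$, the spectrum of $\mathrm E_\nu\mathbf R(t)/t$ is $(1+\rho(t-\nu)/t,1,\dots,1)$. By (2) and (4), with probability at least $1-C\exp(-c(\log t)^{4/3})$,

$$
T(t)-F(\mathbf 1_K)\ge c\,\frac{t-\nu}t-C\,\frac{(\log t)^{2/3}}{\sqrt t}.
$$

For $t\ge\nu+n_1$ we have $t-\nu\ge c\sqrt t(\log t)^{5/6}$, so this implies (23) once $t$ is large. Summing the failure probabilities shows that $\mathrm E_\nu\tau<\infty$ for every $\nu$, and that

$$
\mathrm E_\nu(\tau-\nu-n_1)^+=o(1).\tag{25}
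$$

*Exceptional histories.* Write $g=g(\nu)$ and $\theta=\theta(\nu)$. Let $\mathcal R$ be the event

$$
g\ge\nu^{0.3},\qquad\|\mathbf R(\nu)-\nu\mathbf I\|\le\sqrt\nu L,\qquad|\theta|^2\ge L^{1.1}/g .
$$

Put $r'=3$ if $r=K$ or $r\ge3$, and $r'=r$ otherwise. Then $\mathrm P(|\Theta|^2\le z)\le Cz^{r'/2}$, and (5) gives $\mathrm E_\infty g^{-r'/2}\le C\nu^{-r'/4}$. Since $\theta$ and $g$ are independent,

$$
n_1\mathrm P_\infty(\mathcal R^c)\le o(1)+C\nu^{1/2-r'/4}L^{5/6+0.55r'}.\tag{26}
$$

This is $o(1)$ for $r'=3$, $o(L^2)$ for $r'=2$, and $O(\nu^{1/4}L^2)$ for $r'=1$.

*The increment tests.* Condition on a history in $\mathcal R$. Then $g\le2\sqrt\nu L$, and so $|\theta|^{-2}\le2\sqrt\nu L^{-0.1}$. Choose $\eta\in\mathcal N$ with $|\eta-\theta|\le\omega|\theta|$. Its spacing $d$ is of order $|\theta|^{-2}$, so $d\le\sqrt\nu$ for large $\nu$. A test for $\eta$ therefore starts at some $s\in[\nu,\nu+d)$, with threshold

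$$
h\le\log(\nu I(\theta))+\varepsilon L+C .
$$

It runs for at least $N=\lceil L^{1.05}|\theta|^{-2}\rceil$ steps, and $d+N\le CgL^{-0.05}$.

Apply Section III-C with $n=d+N$ and $u=L^2$, and require in addition that $\|\mathbf y(t)\|^2<L^2$ during these steps. The resulting event $\mathcal G$ has conditional probability $1-O(1/\nu)$. On $\mathcal G$, (10) gives

$$
\frac{|\theta(t)-\theta|}{|\theta|}\le CL^{-0.05}+\frac{CL^4}{\sqrt g}=o(1).
$$

By (21), each $\varphi_\eta(U(t))$ then has conditional mean at least $m=(1-\varepsilon)I(\theta)$. Moreover, (7) applies on $\mathcal G$ with $B=L^2$ and $\zeta=2L/\sqrt\nu$. Replacing $Z$ by $U$ changes the first $N$ partial sums by at most

$$
CN|\theta|\,\nu^{-0.3}L^4\le C\nu^{-0.05}L^6\le1 .
$$

Let $n_2=\lceil(1+\varepsilon)(h+1)/m\rceil$, which is at most $N$ for large $\nu$. For $n_2\le n\le N$, the event $\mathcal G\cap\{\tau>s+n\}$ forces the martingale part of $\sum_t\varphi_\eta(U(t))$ below $-\varepsilon nm/(1+\varepsilon)$. Its increments are bounded by $C|\theta|$. The Azuma–Hoeffding inequality and (13) give

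$$
\mathrm P_\nu(\mathcal G,\ \tau>s+n\mid\mathcal F_\nu)\le e^{-cn|\theta|^2}.
$$

The sum of these bounds is at most $C/I(\theta)$. At $n=N$ the bound is at most $e^{-cL^{1.05}}=o(1/n_1)$. Thus, on $\mathcal R$ and for large $\nu$,

$$
\mathrm E_\nu\big[\min\{(\tau-\nu)^+,n_1\}\mid\mathcal F_\nu\big]\le d+n_2+\frac C{I(\theta)}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\log(\nu I(\theta))+2\varepsilon L}{I(\theta)}.\tag{27}
$$

*Averaging over the overlaps.* On $\mathcal R$ we have $I(\theta)\ge\nu^{-1/2}$ for large $\nu$. The contribution of (27) is therefore at most $(1+\varepsilon)/(1-\varepsilon)$ times

$$
\int_{z\ge\nu^{-1/2}}\frac{\log(\nu z)+2\varepsilon L}{z}\,d\pi(z).
$$

The three cases are as follows.

- **$r=K$ or $r\ge3$.** The integral is at most $(1+2\varepsilon+o(1))\,\mathrm E[1/I(\Theta)]\,L$.
- **$r=2<K$.** Integration by parts has boundary terms $O(L)$. By (14), the integral is asymptotic to
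$$
\kappa\int_{\nu^{-1/2}}^1\frac{\log(\nu z)+2\varepsilon L}z\,dz=\big(\tfrac38+\varepsilon\big)\kappa L^2 .
$$
- **$r=1$.** By (14), the integral is $O(\nu^{1/4}L)$.

Adding (25) and (26) gives the corresponding bounds on $\mathrm E_\nu(\tau-\nu)^+$.

### D. The minimal delay

For a given $\gamma$, use the detector $\min\{\tau,\lceil2\gamma\rceil\}$. By (24), it satisfies $\tau_{\rm fa}\ge\gamma$ and

$$
\tau_{\rm d}\le(1-\varepsilon)^{-1}\max_{\nu\le2\gamma}\mathrm E_\nu(\tau-\nu)^+ .
$$

Each expectation is finite and does not depend on $\gamma$. The asymptotic bounds just obtained increase to infinity with $\nu$, so they also bound the maximum, with $\nu$ replaced by $2\gamma$. Combining this with Section IV and letting $\varepsilon\to0$ proves the following result.

**Theorem.** *In the model of Section II, fix $K\ge2$, $\alpha>0$ and a statistic satisfying (2). As $\gamma\to\infty$, the minimal delay (3) satisfies*

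$$
D(\gamma)=\begin{cases}(1+o(1))\,\mathrm E[1/I(\Theta)]\,\log\gamma, & r=K\text{ or }r\ge3,\\[3pt] (1+o(1))\,\tfrac38\kappa\,(\log\gamma)^2, & r=2<K,\\[3pt] \gamma^{1/4+o(1)}, & r=1,\end{cases}
$$

*where $\kappa$ is given by (14).*

The lower bounds allow the detector to know $\alpha$, while the upper bounds use only $\alpha\le\alpha_{\max}$. An unknown SNR in a bounded range thus does not change the result. If $F$ is scale invariant, the noise power is not needed either.

## VI. Evaluation

### A. The MME constants

For the MME statistic, $U=x_1-x_K$ has the Laplace density under $\mathcal H_0$. The variable $\min\{x_1,x_K\}$ is independent of $U$ and has mean $1/2$. Therefore

$$
\psi=\begin{pmatrix}[U]^+-\frac12\\ [-U]^+-\frac12\end{pmatrix},\qquad\mathbf J=\frac14\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.
$$

The matrix $\mathbf J^{1/2}$ has determinant $1/\sqrt2$. It maps the set in (14) onto a circular sector of radius $\sqrt2$ and angle $\arccos(-1/3)$. For $K\ge3$ this gives

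$$
\kappa=\sqrt2\,\arccos\Big(-\frac13\Big)\frac{(K-1)(K-2)}{(K\alpha)^2},
$$

and (1) follows. The numerical prefactor in (1) is approximately $1.013$.

For $K=2$ we have $\Theta=\alpha(1+u,1-u)$ with $u$ uniform on $[-1,1]$. Hence $D(\gamma)\sim C_2(\alpha)\log\gamma$, where

$$
C_2(\alpha)=\int_0^1\frac{du}{I(\alpha(1+u),\alpha(1-u))}.
$$

By (12), the denominator is $\alpha^2(1+2u^2)/2+O(\alpha^3)$. Therefore

$$
\lim_{\alpha\to0}\alpha^2C_2(\alpha)=\sqrt2\arctan\sqrt2\approx1.351 .\tag{28}
$$

At $u=0$ the signal leaves the mean of $U$ unchanged. It is detected there through the larger variance.

### B. Other statistics

The theorem classifies the usual statistics by their gradients.

| Statistic | $r$ | Delay for $K=2$ | Delay for $K\ge3$ |
|---|---|---|---|
| $\lambda_1$ | $1$ | $\gamma^{1/4+o(1)}$ | $\gamma^{1/4+o(1)}$ |
| $\lambda_1/\lambda_K$ or $\lambda_1-\lambda_K$ | $2$ | order $\log\gamma$ | given by (1) |
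| $\lambda_1\lambda_2/\lambda_K^2$, for $K\ge3$ | $3$ | n/a | order $\log\gamma$ |
| $\lambda_1/\sum_i\lambda_i$ or $\sum_i\lambda_i/\lambda_K$ | $K$ | order $\log\gamma$ | order $\log\gamma$ |

In particular, adding one eigenvalue to the MME statistic restores logarithmic delay for every fixed $K$.

### C. Comparison with block processing

Let $I_N$ be the Kullback–Leibler information in the MME statistic of one block of $N$ samples. It is positive for large $N$, since the statistic tends to $1$ under $\mathcal H_0$ and to $1+K\alpha$ under $\mathcal H_1$.

For independent observations with information $I$, CUSUM attains mean time to false alarm $\gamma$ with worst-case delay $(1+o(1))\log\gamma/I$ [9]. Block-wise CUSUM with fixed $N$ therefore has delay at most $(1+o(1))(N/I_N)\log\gamma$. A change inside a block adds at most $N$ samples. For $K\ge3$, it thus beats every detector based on the running MME statistic by a factor of order at least $\log\gamma$.

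For $K=2$, the null density of the block statistic, as recalled in [1], is

$$
\frac{(N-1)\Gamma(2N)}{\Gamma(N)^2}\,\frac{(T-1)^2T^{N-2}}{(T+1)^{2N}},\qquad T\ge1 .
$$

For fixed $z>1$, it gives the event $\{T\ge z\}$ probability $(4z/(1+z)^2)^Ne^{o(N)}$. Under $\mathcal H_1$, this event has probability tending to one if $z<1+2\alpha$. The data processing inequality yields

$$
\liminf_{N\to\infty}\frac{I_N}N\ge\log\frac{(1+\alpha)^2}{1+2\alpha}=\alpha^2+O(\alpha^3).
$$

By (28), sufficiently long blocks are therefore also asymptotically faster for two receivers at low SNR. The comparison in [1] that motivated sample-wise updates starts the signal at time zero. The loss found here arises for late changes, after the noise has fixed the eigenvectors.

## VII. Conclusion & Future Work

We have determined the asymptotically minimal Pollak delay for detectors that observe one smooth eigenvalue statistic, with positive derivative in the largest eigenvalue, of a covariance matrix without forgetting. The answer is governed by the number of eigenvalues that the statistic uses. The MME statistic is critical: its delay is logarithmic for two receivers and follows the squared-logarithmic law (1) for three or more.

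The results are asymptotic for fixed $K$ and $\alpha$, and the detector of Section V has not been tuned for finite $\gamma$. For $r=1$ we have found the exponent but not the logarithmic factor. The lower bounds carry over to Lorden's stricter criterion, for which we have not proved matching upper bounds. Sliding windows and exponential forgetting are not covered. They shorten the life of a blind spot, and it would be useful to determine the memory length that best balances this gain against the loss of old samples.
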